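# Polynomial acceleration of the multiplicative Schwarz method for a class of block diagonally dominant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a Krylov subspace method can speed up the multiplicative Schwarz method when no symmetry is available. The system matrix is block tridiagonal, and the two subdomains share one block row. We assume row block diagonal dominance in an arbitrary induced norm, with dominance weights that are constant on each side of the overlap. Let $1-1/\kappa<1$ be the convergence factor of the method, and let $\delta\in[0,1]$ measure the commutator of the upper and lower parts of the block Jacobi matrix. We prove that a polynomial of degree $O(\kappa^{2/3}+\kappa\delta^{1/9})$ halves the interface error, with an absolute constant. Block Toeplitz $M$-matrices attain this bound up to a constant factor, even when GMRES chooses the polynomial.

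We apply the result to upwind discretizations of convection-diffusion problems on a uniform mesh, with constant velocity normal to the interface. The degree is $O(h^{-2/3})$ if the tangential velocity does not vary in the normal direction, and $O(h^{-8/9})$ if its logarithmic derivative in that direction is bounded. Both bounds are uniform in the diffusion parameter.

## 1. Introduction

The multiplicative Schwarz method solves a linear algebraic system $\mathcal Ax=b$ by correcting an approximate solution on one subdomain after another. In practice it is usually combined with a Krylov subspace method such as GMRES, which replaces the powers of the iteration matrix by better polynomials.

For symmetric positive definite matrices the benefit is well understood. If the symmetrized method contracts by the factor $1-1/\kappa$, then conjugate gradients reduce the number of steps per digit from order $\kappa$ to order $\sqrt\kappa$; see, e.g., [15]. For nonsymmetric matrices there are convergence theories for $M$-matrices [1] and for elliptic problems whose nonsymmetric part is treated as a perturbation [2]. Recent work also studies Schwarz preconditioners through generalized locally Toeplitz sequences [12]. As far as we know, none of these results guarantees a number of steps of lower order than $\kappa$. The contraction factor alone cannot do so: if the eigenvalues fill a circle about the origin, the powers are already the best polynomials.

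Echeverría, Liesen and Tichý [7], extending [6], analyzed the method with two subdomains for block tridiagonal matrices with $N\times N$ blocks. They showed that the iteration is governed by a single $N\times N$ matrix, and they bounded its norm $\rho$ using the block diagonal dominance of [5]. They also observed that preconditioned GMRES terminates within $N+1$ steps. With $\kappa=1/(1-\rho)$, this gives $O(\min\{\kappa,N\})$ steps per digit. Here we ask whether the block structure forces a gain when both $\kappa$ and $N$ are large, and which property of the blocks decides this.

We consider systems with the block rows
$$
C_jx_{j-1}+A_jx_j+B_jx_{j+1}=b_j,\qquad j=-m,\dots,m, \tag{1.1}
$$
where $m\ge2$, $C_{-m}=B_m=0$, and the blocks $A_j\in\mathbb C^{N\times N}$ are nonsingular. The subdomains are $j\le0$ and $j\ge0$. We write $U_j\equiv-A_j^{-1}B_j$ and $V_j\equiv-A_j^{-1}C_j$. We assume that, for some induced norm and some $\theta_-,\theta_0,\theta_+\in(0,1)$,
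$$
\|U_j\|\le\theta,\quad \|V_j\|\le1-\theta,\qquad\text{where }\ \theta=\begin{cases}\theta_-,&j<0,\\ \theta_0,&j=0,\\ \theta_+,&j>0.\end{cases} \tag{1.2}
$$
This covers all matrices for which error bounds are derived in [7, Section 4]. The deciding quantity turns out to be
$$
\delta\equiv\max_{|j|<m}\|U_jV_{j+1}-V_jU_{j-1}\|\in[0,1]. \tag{1.3}
$$
For $\mathcal A=\mathrm{tridiag}(C,A,B)$, this is the norm of the commutator of $A^{-1}B$ and $A^{-1}C$. In general it also measures how the blocks vary from row to row.

Under (1.2) and for $\rho<1$, we show that the worst-case number of accelerated steps per digit has the order
$$
\kappa^{2/3}+\kappa\,\delta^{1/9}.
$$
Commuting blocks thus give the exponent $2/3$, however nonnormal they are. This order persists as long as $\delta=O(\kappa^{-3})$. For a fixed $\delta>0$, the worst-case gain is only a bounded factor.

Several ideas in the proof are known. Square roots appear in the Fourier analysis of Schwarz methods [11]. Taking a square root halves the angle of a sectorial operator [17], and Dungey [4] showed that $I-(I-S)^{1/2}$ is a Ritt operator for every power bounded $S$. Faber polynomials and conformal maps are standard tools for polynomial iterations [3, 8], and the effect of a corner is used, for example, in [14]. Our main additions are a comparison of the Schwarz iteration with a function of one contraction, with error $O(\delta^{1/3})$, and examples showing that the resulting bound is sharp in both parameters.

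Section 2 reduces the method to an interface matrix, whose structure we study in Section 3. We prove the upper bound in Section 4 and the lower bound in Section 5. Section 6 treats a convection-diffusion problem, and Section 7 discusses the scope of the results.

## 2. The multiplicative Schwarz method and its acceleration

We fix a norm on $\mathbb C^N$ for which (1.2) holds, and we use $\|x\|=\max_j\|x_j\|$ for block vectors. A norm on $\mathbb R^N$ extends to $\mathbb C^N$ by $\max_t\|\operatorname{Re}(e^{it}x)\|$ without changing the induced norms of real matrices, so the real case is included. We write $u\lesssim w$ if $u\le cw$ for an absolute constant $c$, and $u\asymp w$ if $u\lesssim w\lesssim u$. In the proofs, $O(t)$ denotes a term of norm $\lesssim t$.

Let $\mathcal R_1$ and $\mathcal R_2$ be the restrictions to $j\le0$ and $j\ge0$, and let $\mathcal A_i\equiv\mathcal R_i\mathcal A\mathcal R_i^T$. The method is $x^{(k+1)}=Tx^{(k)}+v$, where
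$$
T\equiv(I-\mathcal R_2^T\mathcal A_2^{-1}\mathcal R_2\mathcal A)(I-\mathcal R_1^T\mathcal A_1^{-1}\mathcal R_1\mathcal A)
$$
and $v=(I-T)x$. The other order of the local solves is covered by reversing the block rows. We define $Ex\equiv x_1$, $X_m\equiv Y_{-m}\equiv0$, and, for $j=m-1,\dots,1$,
$$
X_j\equiv U_j(I-X_{j+1})^{-1}V_{j+1},\qquad Y_{-j}\equiv V_{-j}(I-Y_{-j-1})^{-1}U_{-j-1}. \tag{2.1}
$$
The following is the low-rank representation of [7, Section 3] in the form that we need.

**Lemma 2.1.** *If (1.2) holds, then all inverses above exist, and $T=ZE$ with $\|Z\|\le1$. The interface matrix $K\equiv EZ$ is*
$$
K=(I-X_1-V_1U_0)^{-1}\,V_1V_0\,(I-Y_{-1}-U_{-1}V_0)^{-1}\,U_{-1}U_0. \tag{2.2}
$$

*Proof.* By induction, $\|X_j\|\le\theta_+$ and $\|(I-X_j)^{-1}V_j\|\le1$ for $j\ge1$. The second local solve replaces the errors $e_0,\dots,e_m$ by the solution of
$$
e_j=V_je_{j-1}+U_je_{j+1},\qquad j\ge0.
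$$
Elimination from the last row gives $(I-X_j)e_j=V_je_{j-1}$, and hence $\|e_j\|\le\|e_{j-1}\|$, for $j\ge1$. Row $0$ then gives $\|e_0\|\le(1-\theta_0)\|e_{-1}\|+\theta_0\|e_0\|$, so that $\|e_0\|\le\|e_{-1}\|$. Taking $e_{-1}=0$ shows that $\mathcal A_2$ is nonsingular.

Substituting row $0$ into row $1$ yields
$$
(I-X_1-V_1U_0)e_1=V_1V_0e_{-1},
$$
where $\|X_1+V_1U_0\|\le\theta_++(1-\theta_+)\theta_0<1$. The first local solve is analogous and reads only $e_1$. Composing the two solves proves the lemma. ∎

The norm $\rho\equiv\|K\|\le1$ is the convergence factor $\rho_{12}$ of [7]. For every polynomial $p$ we have
$$
Tp(T)=Zp(K)E,\qquad Ep(T)=p(K)E; \tag{2.3}
$$
see [20] for similar reductions. GMRES can be applied to the preconditioned system $(I-T)x=v$ or to the interface system $(I-K)x_1=v_1$. Its $k$th residual is then $p(T)r_0$ or $p(K)r_0$, where $p$ minimizes the Euclidean norm subject to $\deg p\le k$ and $p(1)=1$. We therefore look for the smallest degree at which $p(1)=1$ and $\|p(K)\|\le1/2$ are possible.

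## 3. Structure and resolvent of the interface matrix

Write $1-\sqrt{1-s}=\sum_{n\ge1}a_ns^n$, where $a_n>0$ and $\sum a_n=1$. Since $\min\{1,nt\}\le2(1-e^{-nt})$, we have
$$
\sum_{n\ge1}a_n\min\{1,nt\}\le2\sqrt{1-e^{-t}}\le2\sqrt t,\qquad t\ge0. \tag{3.1}
$$

An *excursion* of length $2n\ge2$ is a sequence $\omega=(j_0,\dots,j_{2n})$ with steps $\pm1$, with $j_0=j_{2n}=1$, and with $j_t\ge2$ in between. Its *height* is $\max_tj_t-1$. Its *weight* is $4^{-n}$, the probability that a simple random walk from $1$ begins with $\omega$. By the first return and gambler's ruin formulas [9], the excursions of length $2n$ have total weight $a_n/2$, and those of height at least $k\ge1$ have total weight $1/(2k)$.

Let $\xi_m(s)$ be the sum of $(s/4)^n$ over all excursions of height less than $m$, where $m=\infty$ is allowed, and put
$$
\varphi_m(s)\equiv\frac s4+\xi_m(s),\qquad f_m(s)\equiv\Big(\frac{s/4}{1-\varphi_m(s)}\Big)^2 .
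$$
These power series have nonnegative coefficients that increase with $m$. From $\xi_m(1)=\frac12-\frac1{2m}$ we get
$$
\rho_m\equiv f_m(1)=\Big(\frac m{m+2}\Big)^2,\qquad \frac1m\le1-\rho_m\le\frac4m .
$$
With $r=\sqrt{1-s}$ we have $1-\varphi_\infty(s)=(1+r)^2/4$, and therefore
$$
f(s)\equiv f_\infty(s)=\Big(\frac{1-r}{1+r}\Big)^2=1-\nu(r),\qquad \nu(r)\equiv\frac{4r}{(1+r)^2}.
$$
Comparing coefficients shows that
$$
\|f_m(S)\|\le\rho_m\quad\text{and}\quad\|f(S)-f_m(S)\|\le1-\rho_m\qquad\text{if }\|S\|\le1. \tag{3.2}
$$

By (1.2), the matrices $S\equiv4U_1V_2$ and $\widetilde S\equiv4V_{-1}U_{-2}$ have norm at most one. We first compare the continued fractions (2.1) with functions of these two matrices. It is essential that the error does not grow with $m$.

**Lemma 3.1.** *If (1.2) holds, then $\|X_1\|,\|Y_{-1}\|\le\xi_m(1)$, and*
$$
\|X_1-\xi_m(S)\|\le4\delta^{1/3},\qquad\|Y_{-1}-\xi_m(\widetilde S)\|\le4\delta^{1/3}.
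$$

*Proof.* By symmetry it suffices to treat $X_1$. For a walk $\omega$ in $\{1,\dots,m\}$, let $M(\omega)$ be the product, from left to right, of a factor $U_j$ for each step $j\to j+1$ and a factor $V_j$ for each step $j\to j-1$. A closed walk of length $2n$ has $n$ factors of each kind, so
$$
\|M(\omega)\|\le(\theta_+(1-\theta_+))^n\le4^{-n}.
$$
Iterating $X_j=\sum_{i\ge0}U_jX_{j+1}^iV_{j+1}$ gives the path expansion of the continued fraction (cf. [10]). It reads $X_1=\sum_\omega M(\omega)$, where $\omega$ runs over the excursions of height less than $m$. The sum converges absolutely, and $\|X_1\|\le\xi_m(1)$.

A closed walk from $1$ that rises above $2$ contains a peak $(j,j+1,j)$ with $2\le j<m$. Replace this peak by $(j,j-1,j)$. This exchanges $U_jV_{j+1}$ for $V_jU_{j-1}$, and so changes the product by at most $4^{1-n}\delta$ in norm. It also lowers $\sum_t(j_t-1)$ by two.

Starting from an excursion of height $k$, at most $nk$ such replacements lead to the walk $(1,2,1,\dots,2,1)$, whose product is $(S/4)^n$. Hence
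$$
\|M(\omega)-(S/4)^n\|\le2\cdot4^{-n}\min\{1,2nk\delta\}.
$$
For $\delta=0$ we are done. Otherwise let $\ell=\delta^{-1/3}$. The excursions of height greater than $\ell$ have total weight at most $1/(2\ell)$. Using (3.1) for the others, we obtain
$$
\|X_1-\xi_m(S)\|\le\frac1\ell+\sum_na_n\min\{1,2n\ell\delta\}\le(1+2\sqrt2)\,\delta^{1/3}.\qquad∎
$$

Taking norms in (2.2) now gives a bound that we will use in Section 6:
$$
\rho\le\rho_m\qquad\text{if }\theta_-=\theta_0=\theta_+. \tag{3.3}
$$
Next we join the two subdomains.

**Lemma 3.2.** *If (1.2) holds, then*
$$
\|K-f_m(S)\|\lesssim\delta^{1/3}\qquad\text{and}\qquad\|K-f(S)\|\lesssim1-\rho+\delta^{1/3}.
$$

*Proof.* All three matrices have norm at most one, so we may assume $\delta\le1/8$. The rows $j=\pm1$ in (1.3) give
$$
\|V_1U_0-S/4\|\le\delta,\qquad\|U_{-1}V_0-\widetilde S/4\|\le\delta.
$$
The inverses in (2.2) thus have norm at most $8$. The inverses of $I-\varphi_m(S)$ and $I-\varphi_m(\widetilde S)$ have norm at most $4$. With $W\equiv U_{-1}U_0$, Lemma 3.1 yields
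$$
K=(I-\varphi_m(S))^{-1}V_1V_0\,(I-\varphi_m(\widetilde S))^{-1}W+O(\delta^{1/3}). \tag{3.4}
$$
Using also the row $j=0$ in (1.3), we find
$$
\tfrac14\widetilde SW=U_{-1}(V_0U_{-1})U_0+O(\delta)=U_{-1}(U_0V_1)U_0+O(\delta)=\tfrac14WS+O(\delta)
$$
and
$$
V_1V_0W=(V_1U_0)^2+O(\delta)=(S/4)^2+O(\delta). \tag{3.5}
$$
By telescoping, $\|\widetilde S^nW-WS^n\|\lesssim\min\{1,n\delta\}$. The $n$th coefficient of $\varphi_m$ is at most $a_n$, so (3.1) gives $\varphi_m(\widetilde S)W=W\varphi_m(S)+O(\delta^{1/2})$. Consequently,
$$
(I-\varphi_m(\widetilde S))^{-1}W=W(I-\varphi_m(S))^{-1}+O(\delta^{1/2}).
$$
Inserting this and (3.5) into (3.4) proves the first bound.

By (3.2), the first bound implies $\rho\le\rho_m+c\delta^{1/3}$, that is, $1-\rho_m\le1-\rho+c\delta^{1/3}$. The second bound now follows from the second inequality in (3.2). ∎

The spectrum of $f(S)$ lies in a right-angled sector with vertex $1$. This sector is the set where
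$$
\chi(z)\equiv\operatorname{Re}z+|\operatorname{Im}z|-1
$$
is nonpositive. We need a resolvent bound that holds up to its edges, so we give a direct proof.

**Lemma 3.3.** *Let $\|S\|\le1$, $|z|\le1$ and $\chi(z)>0$. Then $zI-f(S)$ is nonsingular, and $\|(zI-f(S))^{-1}\|\lesssim1/\chi(z)$.*

*Proof.* We have $\operatorname{Re}z>0$ and $|z|>1/\sqrt2$, so $\lambda=\sqrt z$ satisfies $\operatorname{Re}\lambda>1/2$ and $|\lambda|\le1$. For $r=(1-\lambda)/(1+\lambda)$ it follows that
$$
\operatorname{Re}r\ge0,\qquad|r|^2\le1/3,\qquad z=1-\nu(r).
$$
The sector $\Sigma=\{w:|\operatorname{Im}w|\le\operatorname{Re}w\}$ is closed under sums and reciprocals. Hence $\nu(w)=4/(w+2+w^{-1})$ maps $\Sigma$ into itself. Since $1-z\notin\Sigma$, we must have $t\equiv|\operatorname{Im}r|-\operatorname{Re}r>0$.

Now $r+t\in\Sigma$, and $|\nu'|\le4$ in the right half-plane. As $\chi$ has Lipschitz constant $\sqrt2$, this gives $\chi(z)\le6t$. Moreover, $d\equiv|1-r^2|-1$ satisfies
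$$
|r|\,t\le-\operatorname{Re}(r^2)\le d\le|r|^2 .
$$

Let $R\equiv\sum_na_n(I-S^n)$. Then $\|R\|\le2$ and $R^2=I-S$. The matrix $(I+R)^2=4(I-\varphi_\infty(S))$ is nonsingular, and $f(S)=I-\nu(R)$. By the Neumann series, $H\equiv(R^2-r^2I)^{-1}=((1-r^2)I-S)^{-1}$ exists, with
$$
\|H\|\le1/d,\qquad\|(I-S)H\|=\|I+r^2H\|\le2|r|^2/d .
$$
Thus $\|(I-S^n)H\|\le(2/d)\min\{1,n|r|^2\}$, and (3.1) gives $\|RH\|\le4|r|/d$. Therefore
$$
\|(R-rI)^{-1}\|=\|(R+rI)H\|\le5|r|/d\le30/\chi(z).
$$
Since $\|r^2R^2\|\le2/3$, the matrix $(I-rR)^{-1}=(I+rR)(I-r^2R^2)^{-1}$ has norm at most $7$. The claim follows from the factorization
$$
zI-f(S)=\nu(R)-\nu(r)I=\frac4{(1+r)^2}(R-rI)(I-rR)(I+R)^{-2}.\qquad∎
$$

## 4. Error bounds for the accelerated method

Let $\Omega\subset\mathbb C$ be compact and convex, and not a point. Let $\Phi$ map its exterior conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The Green function $g_\Omega\equiv\log|\Phi|$, extended by zero to $\Omega$, decreases when $\Omega$ grows. We use two classical facts.

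* The Bernstein–Walsh inequality [19] states that $|p(z)|\le e^{kg_\Omega(z)}\max_\Omega|p|$ if $\deg p\le k$.
* The Faber polynomial $F_k$, which is the polynomial part of $\Phi^k$, satisfies $|F_k|\le2$ on $\Omega$ [18]. By the maximum principle, $|F_k-\Phi^k|\le3$ outside $\Omega$.

Suppose that $\rho<1$, and put
$$
\eta\equiv1-\rho=1/\kappa,\qquad\sigma\equiv c_1(\eta+\delta^{1/3}).
$$
If the absolute constant $c_1\ge1$ is large enough, then Lemmas 3.2 and 3.3 and a Neumann series give $\|(zI-K)^{-1}\|\lesssim1/\sigma\le1/\eta$ whenever $|z|\le1$ and $\chi(z)\ge\sigma$. For $|z|\ge1-\eta/2$, the resolvent has norm at most $2/\eta$. Hence the convex set
$$
\Omega\equiv\{z:|z|\le1-\eta/2,\ \chi(z)\le\sigma\}
$$
contains the spectrum of $K$ in its interior, and
$$
\|(zI-K)^{-1}\|\lesssim1/\eta\qquad\text{on }\partial\Omega. \tag{4.1}
$$

**Lemma 4.1.** *For this set, $g_\Omega(1)\gtrsim\eta\,\sigma^{-1/3}$.*

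*Proof.* Let $Q$ be the square $|\operatorname{Re}z|+|\operatorname{Im}z|\le1$. By the Schwarz–Christoffel formula, the inverse $\Psi$ of its exterior map satisfies $\Psi(1)=1$ and $\Psi'(w)=c(1-w^{-4})^{1/2}$. Thus $\Psi(1+t)-1\lesssim t^{3/2}$ for $t\ge0$, and so $g_Q(1+u)\gtrsim u^{2/3}$ for $0\le u\le1$. Since $\Omega\subset-1+(2+\sigma)Q$ and $\sigma\le2c_1$, we get
$$
g_\Omega(1+2\sigma)\ge g_Q\Big(1+\frac\sigma{2+\sigma}\Big)\gtrsim\sigma^{2/3}.
$$
The function $g_\Omega$ is positive and harmonic in the half-plane $\operatorname{Re}z>1-\eta/2$. Its Poisson representation shows that $g_\Omega(1-\eta/2+t)/t$ is nonincreasing for $t>0$. Therefore
$$
g_\Omega(1)\ge\frac{\eta/2}{2\sigma+\eta/2}\,g_\Omega(1+2\sigma)\gtrsim\eta\,\sigma^{-1/3}.\qquad∎
$$

Let $k=\lceil(\log7)/g_\Omega(1)\rceil$. By Lemma 4.1,
$$
k\lesssim1+\kappa\sigma^{1/3}\lesssim\kappa^{2/3}+\kappa\delta^{1/9}.
$$
We have $|F_k(1)|\ge4$, so $q\equiv F_k/F_k(1)$ satisfies $q(1)=1$ and $|q|\le1/2$ on $\Omega$. Its coefficients are real, because $\Omega$ is symmetric about the real axis.

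Applying the Cauchy formula directly to $q$ would lose a factor $1/\eta$. We avoid this loss with a polynomial that is concentrated near $1$. The set $\Omega$ contains the disk $|z-\rho|\le\eta/2$, and the polynomial
$$
G(z)\equiv\frac{\eta}{1-q(\rho)}\cdot\frac{q(z)-q(\rho)}{z-\rho}
$$
satisfies $G(1)=1$ and $|G(z)|\le2\eta/|z-\rho|$ on $\partial\Omega$. By convexity, the part of $\partial\Omega$ within distance $t$ of $\rho$ has length at most $2\pi t$. Hence
$$
\int_{\partial\Omega}|G(z)|^2\,|dz|\le4\eta^2\int_{\eta/2}^\infty\frac2{t^3}\,2\pi t\,dt=32\pi\eta .
$$
The Cauchy formula and (4.1) now give $\|G(K)^2q(K)^n\|\lesssim2^{-n}$. Taking $p=G^2q^n$, with $n$ a sufficiently large absolute constant, and using (2.3), we have proved our main bound.

**Theorem 4.2.** *Suppose that the system (1.1) satisfies (1.2) and that $\rho=\|K\|<1$. Let $\kappa=1/(1-\rho)$. Then there is a real polynomial $p$, depending only on $\rho$ and $\delta$, such that*
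$$
p(1)=1,\qquad\|p(K)\|\le\tfrac12,\qquad k_0\equiv\deg p\le c\,\big(\kappa^{2/3}+\kappa\,\delta^{1/9}\big),
$$
*where $c$ is an absolute constant. Moreover, $\|Tp(T)^i\|\le2^{-i}$ for all $i\ge0$.*

Thus a fixed affine combination of the first $ik_0+1$ Schwarz iterates reduces every initial error by the factor $2^{-i}$.

If the norm in (1.2) is the 2-norm, then GMRES for the interface system, restarted every $k_0$ steps, at least halves the residual in each cycle. If it is the 2-norm or the $\infty$-norm, then full GMRES for $(I-T)x=v$ satisfies
$$
\|r_{ik_0+1}\|_2\le\sqrt{N(2m+1)}\;2^{-i}\,\|r_0\|_2 .
$$

## 5. Sharpness of the bounds

The set $\Omega$ has a right-angled corner that is cut off at the scale $\eta+\delta^{1/3}$. We now show that the eigenvalues of $K$ can reproduce both the corner and its blunt tip. Let $D_\tau$ denote the closed disk of radius $\tau$ with rightmost point $1$, so that $D_1$ is the closed unit disk.

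**Lemma 5.1.** *Let $0<\tau\le1$. If $\deg p\le k$ and $|p|\le1$ on $f_m(D_\tau)$, then*
$$
\log|p(z)|\le c(\tau)\,k\,\big(|z-1|+1/m\big)^{2/3}\qquad\text{for all }z\in\mathbb C.
$$

*Proof.* In this proof, constants may depend on $\tau$. For $s\in\partial D_\tau$ and $r=\sqrt{1-s}$ we have $\operatorname{Re}(r^2)=|r|^4/(2\tau)$, and hence $\operatorname{Re}r-|\operatorname{Im}r|\le|r|^3/(2\tau)$. The number $w=1-f(s)=\nu(r)$ satisfies $w=4r+O(|r|^2)$ and $|r|\lesssim|w|$. Therefore $\operatorname{Re}w-|\operatorname{Im}w|\le c_2|w|^2$ for some $c_2$. In other words, the curve $1-f(\partial D_\tau)$ misses the interior of
$$
\Lambda\equiv\{w:\operatorname{Re}w-|\operatorname{Im}w|\ge c_2|w|^2\}.
$$
This set is the intersection of two disks. It is a lens with right angles at its vertices $0$ and $1/c_2$.

After enlarging $c_2$, the center $w_0=1/(2c_2)$ is a value of $1-f$ on $(1-\tau,1)$. By the argument principle, $1-f$ then takes every interior point of $\Lambda$ as a value inside $D_\tau$.

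By convexity, the smaller lens $\Lambda_t=(1-t)\Lambda+tw_0$ has distance $\gtrsim t$ from $\partial\Lambda$. For large $m$ we can choose $t\le1/2$ with $t\lesssim1/m$ so that this distance exceeds $4/m$. Then (3.2) and Rouché's theorem give $1-\Lambda_t\subset f_m(D_\tau)$.

The lens $1-\Lambda_t$ has vertices $z_+=1-tw_0$ and $z_-=z_+-(1-t)/c_2$. Its Green function is
$$
\log\Big|\frac{1+\zeta}{1-\zeta}\Big|,\qquad\zeta=\Big(\frac{z-z_+}{z-z_-}\Big)^{2/3},
$$
which is $\lesssim|z-z_+|^{2/3}$. The Bernstein–Walsh inequality proves the claim for large $m$. For the finitely many remaining $m$, apply that inequality to the segment $f_m([1-\tau,1])$. ∎

The blunt tip comes from the following elementary fact.

**Lemma 5.2.** *Let $\psi$ be analytic near $D_1$, with $\psi'(1)=\alpha_1>0$ and $|\psi''|\le\alpha_2$ on $D_1$, where $\alpha_2>0$. Put $\tau=\min\{1,\alpha_1/(2\alpha_2)\}$. Then $\psi(D_1)$ contains the disk of radius $\alpha_1\tau/2$ with rightmost point $\psi(1)$.*

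*Proof.* On the circle $|u+\tau|=\tau$ we have $|u+\tau/2|^2=|u|^2/2+\tau^2/4$, and hence $|u+\tau/2|-\tau/2\ge|u|^2/(4\tau)$. If $|y+\alpha_1\tau/2|<\alpha_1\tau/2$, then on this circle
$$
|\alpha_1u-y|>\frac{\alpha_1|u|^2}{4\tau}\ge\frac{\alpha_2|u|^2}2\ge|\psi(1+u)-\psi(1)-\alpha_1u| .
$$
By Rouché's theorem, $\psi(1+u)=\psi(1)+y$ has a solution inside the circle. ∎

For an integer $1\le\ell\le m/4$, define the profile
$$
\gamma_j\equiv\ell^{-3}\max\{0,\ell-|j-\ell|\}.
$$
It vanishes unless $0<j<2\ell$, and it satisfies $\sum_j\gamma_j=1/\ell$ and $|\gamma_j-\gamma_{j-1}|\le\ell^{-3}$. For $s\in D_1$, let $\psi(s)$ be the number $K$ that belongs to the scalar system with
$$
U_j=\tfrac12(1-\gamma_j+\gamma_js),\qquad V_j=\tfrac12 .
$$

**Lemma 5.3.** *The set $\psi(D_1)$ contains a disk of radius $a\asymp1/\ell$ with rightmost point $\rho_m$.*

*Proof.* By (2.1) and (2.2),
$$
\psi=\frac m{m+2}\cdot\frac1{3-4X_1},\qquad X_j=\frac{1-\gamma_j+\gamma_js}{4(1-X_{j+1})},\qquad X_m=0 .
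$$
These rational functions have no poles in $D_1$, and their Taylor coefficients are nonnegative. In particular, $|\psi''|\le\psi''(1)$ on $D_1$.

At $s=1$ we have $X_j=\frac{m-j}{2(m-j+1)}\le\frac12$ and $\psi=\rho_m$. Differentiating the recurrence at $s=1$ gives
$$
X_j'=\gamma_jX_j+4X_j^2X_{j+1}',\qquad X_j''=4X_j^2X_{j+1}''+8\gamma_jX_j^2X_{j+1}'+32X_j^3(X_{j+1}')^2 .
$$
Both derivatives vanish for $j\ge2\ell$. The first recurrence yields $X_j'\le1/(2\ell)$ and, since $2\ell\le m/2$,
$$
X_1'=\sum_j\gamma_j\frac{(m-j)(m-j+1)}{2m^2}\ge\frac1{8\ell}.
$$
The second yields $X_j''\le X_{j+1}''+\gamma_j/\ell+1/\ell^2$, and so $X_1''\le3/\ell$. Since $1\le3-4X_1\le2$, we conclude that $\psi'(1)\asymp1/\ell$ and $\psi''(1)\lesssim1/\ell$. Now apply Lemma 5.2. ∎

It remains to realize these scalar families inside one matrix with constant blocks.

**Theorem 5.4.** *For all $m\ge2$, $\delta_0\in[0,1]$ and $k\ge1$ there are nonsingular matrices $U$ and $V$, with $2U$ and $2V$ doubly stochastic, such that the $M$-matrix $\mathcal A=\mathrm{tridiag}(-V,I,-U)$ has the following properties in each of the $1$-, $2$- and $\infty$-norms.*

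1. *Condition (1.2) holds, $\delta\le\delta_0$, and $\rho=\rho_m$. In particular, $m/4\le\kappa\le m$.*
2. *With an absolute constant $c$, every polynomial with $\deg p\le k$ and $p(1)=1$ satisfies*
$$
\|p(K)\|\ge\exp\Big(-\frac{c\,k}{\kappa^{2/3}+\kappa\,\delta_0^{1/9}}\Big). \tag{5.1}
$$

*For suitable initial residuals, the right-hand side of (5.1) is also a lower bound on $\|r_k\|_2/\|r_0\|_2$ in GMRES, both for the interface system and for $(I-T)x=v$.*

*Proof.* Let $k_*\equiv m^{2/3}+m\delta_0^{1/9}$. If $\delta_0\ge(8/m)^3$, we take $\ell=\lceil\delta_0^{-1/3}\rceil\le2\delta_0^{-1/3}\le m/4$ and set
$$
\Gamma\equiv f_m(\partial D_1)\cup\psi(\partial D_1).
$$
Otherwise $k_*\le3m^{2/3}$, and we omit everything below that involves $\psi$.

We first show that
$$
\deg p\le k\ \text{ and }\ \max_\Gamma|p|\le1\quad\text{imply}\quad\log|p(1)|\lesssim k/k_* . \tag{5.2}
$$
By the maximum principle, $|p|\le1$ on $f_m(D_1)\cup\psi(D_1)$. Lemma 5.1 gives $\log|p(1)|\lesssim km^{-2/3}$.

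Next let $\eta=1-\rho_m\le1/\ell$, and let $a$ be as in Lemma 5.3. Consider the circles with center $\rho_m-a$ and radii $a$, $a+\eta$ and $a+\eta+1/\ell$. On the inner circle $|p|\le1$. The middle circle passes through $1$. On the outer circle $|z-1|\lesssim1/\ell$, so $\log|p|\lesssim k\ell^{-2/3}$ there by Lemma 5.1. Hadamard's three circles theorem yields
$$
\log|p(1)|\lesssim k\ell^{-2/3}\,\frac{\log(1+\eta/a)}{\log(1+1/(a\ell))}\lesssim\frac{k\ell^{1/3}}m\lesssim\frac k{m\delta_0^{1/9}} .
$$
The two bounds together prove (5.2).

Let $\Pi$ be a cyclic permutation matrix of odd order $n$. We take $(U,V)$ to be the direct sum of two pairs. The first pair is $(\Pi/2,I/2)$. These matrices commute, so their interface matrix is $f_m(\Pi)$ by Lemma 3.2.

The second pair acts on vectors $y=(y_{-m},\dots,y_m)$, with $y_i\in\mathbb C^n$ and indices taken modulo $2m+1$, by
$$
(Uy)_i=\tfrac12\Pi_iy_{i+1},\qquad(Vy)_i=\tfrac12y_{i-1},\qquad\Pi_i\equiv(1-\gamma_i)I+\gamma_i\Pi .
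$$
The matrices $\Pi_i$ are doubly stochastic, and they are nonsingular because $n$ is odd. The commutator is
$$
UV-VU=\tfrac14\operatorname{diag}(\Pi_i-\Pi_{i-1}),
$$
and its norm is at most $\ell^{-3}/2\le\delta_0$.

For this pair, the unknowns $(x_j)_i$ split into independent chains $i=j+i_0$. The chain $i_0$ has the blocks $U_j=\Pi_{j+i_0}/2$ and $V_j=I/2$. Its interface matrix is therefore a rational function of $\Pi$, which equals $\psi(\Pi)$ for $i_0=0$.

Altogether, $K$ is block diagonal with circulant blocks, so it is normal. By the Neumann series it is entrywise nonnegative. Replacing $\Pi$ by its eigenvalue $1$ shows that all row and column sums of $K$ equal $\rho_m$. Since (1.2) holds with all weights equal to $1/2$, this proves the first property.

The spectrum of $K$ contains $f_m(s)$ and $\psi(s)$ for all $n$th roots of unity $s$. These points become dense in $\Gamma$ as $n\to\infty$. The polynomials of degree at most $k$ form a finite-dimensional space, so for large $n$ all of them satisfy
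$$
\|p(K)\|\ge\max_{\lambda\in\operatorname{spec}K}|p(\lambda)|\ge e^{-k/k_*}\max_\Gamma|p| .
$$
Together with (5.2) and $\kappa\asymp m$, this gives (5.1).

Finally, for normal $K$ it is known [13, 16] that
$$
\max_{\|r\|_2=1}\min_p\|p(K)r\|_2=\min_p\|p(K)\|_2,
$$
where the minima are over $\deg p\le k$ and $p(1)=1$. A maximizing $r$ is the required residual for the interface system. For the full system take $r_0=E^Tr$, since $\|p(T)r_0\|_2\ge\|p(K)r\|_2$ by (2.3). ∎

If $k$ is a sufficiently small multiple of $\kappa^{2/3}+\kappa\delta_0^{1/9}$, then the right-hand side of (5.1) exceeds $1/2$. Neither term in Theorem 4.2 can therefore be improved by more than a constant factor.

## 6. Application to convection along the interface

We consider
$$
-\epsilon\Delta u+w_1(x,y)\,u_x+w_2\,u_y+\beta u=F\qquad\text{in }(0,L)\times(0,1), \tag{6.1}
$$
with constants $\epsilon>0$ and $w_2,\beta\ge0$. We impose Dirichlet conditions at $y=0$ and $y=1$, and either Dirichlet or periodic conditions in $x$. The function $w_1$ is continuously differentiable and satisfies
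$$
|\partial_yw_1|\le\mu\,|w_1| \tag{6.2}
$$
for some $\mu\ge0$. The case $\mu=0$ allows any $w_1=w_1(x)$, including velocities that change sign.

We use upwind differences on a uniform mesh of width $h=1/(2m+2)$, with one block row for each line $y_j=1/2+jh$. After multiplication by $h^2/\epsilon$, and with $P\equiv w_2h/\epsilon$ and $\alpha\equiv2+P+\beta h^2/\epsilon$, the blocks are
$$
B_j=-I,\qquad C_j=-(1+P)I,\qquad A_j=\alpha I+D+L_j .
$$
Here $D=\mathrm{tridiag}(-1,2,-1)$, or its circulant version, and
$$
(L_ju)_i=\frac h\epsilon\,|w_1(x_i,y_j)|\,(u_i-u_{i\mp1}),
$$
with the upper sign where $w_1>0$.

**Corollary 6.1.** *For this discretization of (6.1)–(6.2), there is a real polynomial with $p(1)=1$, $\|p(K)\|_\infty\le1/2$, and*
$$
\deg p\le c\,\big(h^{-2/3}+\mu^{1/9}h^{-8/9}\big),
$$
*where $c$ is an absolute constant.*

*Proof.* The matrix $D+L_j$ is row diagonally dominant with positive diagonal, so $\|A_j^{-1}\|_\infty\le1/\alpha$ by [21]. Hence (1.2) holds with all three weights equal to $1/(2+P)$, and (3.3) gives $\kappa\le m\le h^{-1}$.

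By (6.2), on each vertical line $w_1$ either vanishes identically or keeps its sign. Moreover, $L_{j+1}-L_{j-1}=E_jL_{j-1}$ with a diagonal matrix $E_j$ of norm at most $e^{2\mu h}-1$. Therefore
$$
U_jV_{j+1}-V_jU_{j-1}=-(1+P)\,A_j^{-1}A_{j+1}^{-1}E_j\,L_{j-1}A_{j-1}^{-1}.
$$
We have $(1+P)/\alpha^2\le1/4$ and
$$
\|L_{j-1}A_{j-1}^{-1}\|_\infty=\|I-(\alpha I+D)A_{j-1}^{-1}\|_\infty\le4.
$$
Thus $\delta\le\min\{1,e^{2\mu h}-1\}\le3\mu h$, and Theorem 4.2 applies. ∎

For comparison, take periodic conditions and $w_2=\beta=0$. Then the constant vector is an eigenvector of $K$ with eigenvalue $\rho_m$. The stationary method therefore needs order $h^{-1}$ steps to halve this error, for every $\epsilon$ and every $w_1$.

The exponent $2/3$ is already attained by a problem with constant coefficients.

**Example 6.2.** Let $w_1=1$, $w_2=\beta=0$ and $\epsilon=h$, with periodic conditions. Then $\delta=0$, and $K$ is circulant with the eigenvalues $f_m((1+\lambda/2)^{-2})$, where
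$$
\lambda=3(1-\cos t)+i\sin t,\qquad t\in\frac{2\pi}N\mathbb Z .
$$
As $L=Nh\to\infty$, these values of $\lambda$ become dense on an ellipse in the closed right half-plane. The ellipse encloses the disk $\{(1-s)/3:s\in D_1\}$. On that disk $(1+\lambda/2)^{-2}=36/(7-s)^2$, and by Lemma 5.2 the range of this function contains $D_{1/6}$.

We now use the maximum principle, Lemma 5.1 with $\tau=1/6$, and the density argument from the proof of Theorem 5.4. They show that, for given $h$ and $k$ and a sufficiently long channel,
$$
\|p(K)\|_2\ge\exp(-ckh^{2/3})\qquad\text{whenever }\deg p\le k\text{ and }p(1)=1.
$$
Since $K$ is normal, GMRES needs at least order $h^{-2/3}$ steps to halve a worst-case residual.

## 7. Concluding discussion

For two subdomains that share one block row, and under the dominance condition (1.2), we have determined up to a constant factor the worst-case gain from polynomial acceleration of the multiplicative Schwarz method. Compared with the order $\kappa$ of the stationary method, the gain has the order $\min\{\kappa^{1/3},\delta^{-1/9}\}$. The upper bound needs neither symmetry nor an inner product. The lower bound holds even for block Toeplitz $M$-matrices with a normal interface matrix.

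**Shishkin meshes.** If the mesh width jumps at the interface, the rows $j=-1,0,1$ can make $\delta$ of order one, and Theorem 4.2 then guarantees no gain in order. For the model problem of [7] with coarse mesh width $H_y\ge\epsilon$ this does not matter, since the bound $\rho\le\epsilon/(\epsilon+H_y)$ proved there already gives $\kappa\le2$. Our results concern the regime in which the stationary method is slow.

**Variable weights.** The blocks may vary from row to row, but the weights in (1.2) must be constant on each side of the overlap. This is what lets a simple random walk dominate the path expansion in Lemma 3.1. We make no claim for arbitrary row-dependent weights.

**Special classes.** The lower bounds allow the block size to grow, as they must in view of the termination of GMRES after $N+1$ steps. Smaller classes of matrices may admit better bounds. In particular, we do not know whether the exponent $8/9$ in Corollary 6.1 is attained by discretizations of (6.1).
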